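\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\LFR}{L_{\mathrm{FR}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{The Fisher--Rao Criterion for Batch Active Learning\\ under Label Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels often have to be ordered in a few batches, and they may come back wrong. For $m$ hypotheses and noiseless labels, $r$ batches are known to replace a fully sequential strategy at about $m^{1/r}$ times its cost. We prove that the same exponent holds under arbitrary known, conditionally independent noise, even if no query can be repeated. The batches are chosen in polynomial time by a criterion based on the Fisher--Rao loss. Up to any fixed additive error, they match the best sequential strategy for all bounded loss functions at once. For submodular cover with granularity $\varepsilon$ under a mixture of $m$ product distributions, we obtain the factor $O((m/\varepsilon)^{1/r}\log(m/\varepsilon))$ with $r$ batches, and an $O(\log(m/\varepsilon))$-approximation in the sequential case. No bound depends on the noise level, and both exponents are optimal.

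\vspace{1em}
\noindent\textbf{Keywords:} Active learning, adaptivity, Fisher--Rao distance, information geometry, label noise, submodular cover
\end{abstract}

\section{Introduction}

In Bayesian active learning, one of $m$ hypotheses is drawn from a known prior, and a learner pays for tests, such as label queries, in order to make a decision about it. A sequential learner sees each outcome before choosing the next test. When tests are slow, they must instead be grouped into a small number $r$ of batches, and one would like to know how much this restriction costs.

Two cases are well understood, both in the language of covering a submodular function of granularity $\varepsilon$. If the outcomes are independent, the price of using $r$ rounds is $\varepsilon^{-1/r}$~\cite{aak,ggn}. If they are deterministic given the hypothesis, it is $m^{1/r}$~\cite{ggn}. Here we ignore logarithms and powers of $r$. Batch guarantees also exist for adaptive submodular objectives~\cite{ck,ekm}, but the error probability under noise is not such an objective~\cite{chk}. The widely used BatchBALD rule~\cite{kirsch} comes with a guarantee only against other batches, in terms of mutual information.

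Noisy labels fall in neither case: their joint law is a mixture of $m$ product distributions. Treating every noise pattern as a hypothesis makes $m$ exponential in the number of tests. Repeating tests to remove the noise has a cost that depends on the noise level, and is impossible if the noise is \emph{persistent}, i.e., if a repeated test returns the same answer. Even the sequential guarantees of~\cite{chk,gjl,jnnr} deteriorate with the noise. They involve, respectively, the flipping rate, the smallest non-zero divergence between outcome laws, and the number of noisy entries in a row or column of the test--hypothesis matrix. To our knowledge, it has remained open whether noise increases the price of working in batches.

We show that it does not change the exponent. For a fixed additive error, $r$ batches of total cost $O(r^6m^{1/r}\log m)B$ can simulate every sequential policy of budget $B$ (Proposition~\ref{prop:main}). For covering, the factor is $O((m/\varepsilon)^{1/r}\log(m/\varepsilon))$ (Proposition~\ref{prop:cover}). Both exponents are optimal (Proposition~\ref{prop:lower}). We also remove the noise term from the bound of Jia et al.~\cite{jnnr} for adaptive submodular ranking with noise (Proposition~\ref{prop:seq}).

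Our starting point is the work of Miyamoto, Meneghetti and Costa~\cite{mmc}. They use the spherical geometry of the simplex to define a bounded loss that lies between the Hellinger loss and the cross entropy. We use that loss to choose tests. The comparison with cross entropy bounds the total expense, and boundedness allows the criterion to be estimated by sampling. The sphere turns the informativeness of a test into a quadratic form, to which a spectral argument applies. This last step is what gives the exponent $1/r$.

Section~\ref{sec:geom} develops the geometric tools, and Section~\ref{sec:batch} defines and analyses the criterion. Lower bounds are given in Section~\ref{sec:lower}, and remaining questions in Section~\ref{sec:concl}. The implementation is left to Appendix~\ref{ap:impl}.

\section{Information Geometry of Adaptive Experiments}\label{sec:geom}

Logarithms are natural, and $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. A distribution $p$ on a finite set corresponds to the unit vector $\sqrt p$. If $\theta=\arccos\langle\sqrt p,\sqrt q\rangle$, the Fisher--Rao distance between $p$ and $q$ is $2\theta$, the \emph{Fisher--Rao loss} is $\LFR(p,q)=\theta^2$, and the Hellinger distance is $\dH(p,q)=\|\sqrt p-\sqrt q\|_2$. The inequality chain of~\cite[Proposition~1]{mmc} extends to arbitrary pairs:
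\begin{equation}\label{eq:chain}
\dH^2(p,q)=2-2\cos\theta\le\LFR(p,q)\le-2\log\cos\theta\le\KL(p\|q).
\end{equation}
This follows from $1-\theta^2/2\le\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$ and Jensen's inequality. We also recall that total variation is at most $\dH$, and note that, for real numbers $x>4y\ge0$,
\begin{equation}\label{eq:four}
x\le4(\sqrt x-\sqrt y)^2,\qquad \sqrt{xy}\le2(\sqrt x-\sqrt y)^2.
\end{equation}

Consider tests $a\in\{1,\dots,N\}$ with outcomes $X_a$ in finite sets. A \emph{sequential policy} is a decision tree that performs each test at most once. Its \emph{transcript} $\omega$ consists of the pairs $(a,X_a)$ it observes, and $O$ is the set of tests it performs. Both are functions of $X=(X_a)_a$. The first item of the next lemma is a truncated form of the known subadditivity of $\dH^2$ along adaptive experiments~\cite{jayram,fhqr}; we include a proof.

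\begin{lemma}\label{lem:transfer}
Let $P=\bigotimes_aP_a$ and $Q=\bigotimes_aQ_a$, and fix a sequential policy, with transcript laws $P^\omega$ and $Q^\omega$. Put
\[
D=\min\Big\{1,\sum_{a\in O}\dH^2(P_a,Q_a)\Big\},\qquad \Delta=\min\{\E_PD,\E_QD\}.
\]
Let $W$ be the event that the policy visits a node $u$ with $P(u)>4Q(u)$, where $P(u)$ and $Q(u)$ are the probabilities of visiting $u$. Then:
\begin{enumerate}[(i)]
\item $\dH^2(P^\omega,Q^\omega)\le14\Delta$;
\item $P(W)\le56\Delta$;
\item $\E_PU\le2\E_QU+28\Delta$ for every $U=U(\omega)\in[0,1]$, and in particular $\E_PD\le30\,\E_QD$;
\item for non-negative functions $\varphi_a$,
\[
\E_P\Big[\one_{W^c}\sum_{a\in O}\varphi_a(X_a)\Big]\le4\sum_aQ(a\in O)\,\E_{P_a}\varphi_a.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), by symmetry, it is enough to prove the bound $14\,\E_QD$. Say that a node is of type~1 if $P(u)>4Q(u)$. Otherwise, say that it is of type~2 if its test would bring the running sum of the $\dH^2(P_a,Q_a)$ above $1$. Cut each branch at its first node of either type.

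Expanding an internal node $u$ of the cut tree, with test $a$, lowers the affinity $\sum\sqrt{PQ}$ by
\[
\tfrac12\sqrt{P(u)Q(u)}\,\dH^2(P_a,Q_a)\le Q(u)\,\dH^2(P_a,Q_a).
\]
So the leaf laws of the cut tree have affinity at least $1-\E_QD$, and squared Hellinger distance at most $2\E_QD$. By~\eqref{eq:four}, leaves of type~1 contribute at most $4\E_QD$ to the affinity. Leaves of type~2 contribute at most $2Q(D=1)\le2\E_QD$. All other leaves belong to the original tree, whose affinity is therefore at least $1-7\E_QD$. This gives~(i).

For (ii), cut only at nodes of type~1. By~\eqref{eq:four} and data processing, $P(W)\le4\dH^2(P^\omega,Q^\omega)$. Item~(iii) follows from $x\le2y+2(\sqrt x-\sqrt y)^2$. The left-hand side of (iv) is at most the sum of $P(u)\E_{P_a}\varphi_a$ over the internal nodes $u$ with $P(u)\le4Q(u)$, where $a$ is the test at $u$. This proves~(iv).
\end{proof}

For non-negative weights $\nu=(\nu_1,\dots,\nu_m)$ of total mass $|\nu|$, and Euclidean vectors $v=(v_1,\dots,v_m)$, let
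\[
\Var_\nu(v)=\min_z\sum_g\nu_g\|v_g-z\|^2.
\]
This is non-decreasing in $\nu$, its square root is a seminorm in $v$, and
\begin{equation}\label{eq:pairs}
\sum_{g,g'}\nu_g\nu_{g'}\|v_g-v_{g'}\|^2=2|\nu|\Var_\nu(v).
\end{equation}
Suppose that $\nu$ is random and at most $K$ times its mean. Comparing each of the two weights in~\eqref{eq:pairs} with its mean would lose a factor $K^2$. The next lemma loses only $K$. Its proof uses the trace argument familiar from leverage scores~\cite{ss}.

\begin{lemma}\label{lem:lev}
Let $\nu$ be a random weight vector taking finitely many values, with $\nu\le K\,\E\nu$ coordinatewise. There is a random variable $\Lambda\ge0$, a function of $\nu$, such that $\E\Lambda\le4K$ and, almost surely,
\[
\Var_\nu(v)\le\Lambda\;\E[\Var_\nu(v)]\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Both sides add up over coordinates, so we may take the $v_g$ real. Let $n=\E\nu$, discard the indices with $n_g=0$, and use the inner product $\langle u,v\rangle=\sum_gn_gu_gv_g$. Then
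\[
\mathcal E(v):=\E[\Var_\nu(v)]=\langle v,(I-M)v\rangle,\qquad
M=\E\Big[\frac{(\nu/n)\otimes(\nu/n)}{|\nu|}\Big],
\]
where the integrand is zero if $\nu=0$. We have $0\preceq M\preceq I$ and $\operatorname{tr}M=\E[|\nu|^{-1}\sum_g\nu_g^2/n_g]\le K$. Hence an orthonormal eigenbasis of $M$ has at most $2K$ vectors $e_k$ with eigenvalue above $1/2$.

Write $v=v'+\sum_kx_ke_k$, with $v'$ orthogonal to these vectors. Then
\[
\mathcal E(v)=\mathcal E(v')+\sum_kx_k^2\,\mathcal E(e_k),\qquad
\Var_\nu(v')\le K\langle v',v'\rangle\le2K\,\mathcal E(v').
\]
If $\mathcal E(e_k)=0$, then $\Var_\nu(e_k)=0$ almost surely. The triangle and Cauchy--Schwarz inequalities now give the claim with
\[
\Lambda=2K+\sum_{k:\,\mathcal E(e_k)>0}\frac{\Var_\nu(e_k)}{\mathcal E(e_k)}.
\]
Each term of the sum has mean one, so $\E\Lambda\le4K$.
\end{proof}

\section{Learning in Batches}\label{sec:batch}

\subsection{Selection Criterion}

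The true hypothesis $h\in\{1,\dots,m\}$ has prior $\pi$. Given $h=g$, the outcomes $X_a$ are independent, with known and arbitrary laws $P_{a,g}$. Test $a$ costs $c_a>0$ and can be performed once; repeatable tests are represented by copies. A sequential policy has \emph{budget} $B$ if $\sum_{a\in O}c_a\le B$ on every branch. The policies we compete with are taken to be deterministic, since one can condition on their random seeds.

An \emph{$r$-batch policy} chooses a set of tests, pays for all of them and sees their outcomes, and does so $r$ times. We denote by $A_i$ the set of tests in the first $i$ batches, by $\F_i$ the information they provide, and by $w^i$ the posterior of $h$ given $\F_i$. Note that $A_i$ is $\F_{i-1}$-measurable.

For a posterior $w$, let $\bar P_a=\sum_gw_gP_{a,g}$, and define the \emph{Fisher--Rao spread} of test $a$ as
\[
S_a(w)=\sum_gw_g\,\LFR(P_{a,g},\bar P_a)\in[0,\pi^2/4].
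\]
Let $v^a=(\sqrt{P_{a,g}})_g$, and let $I_w$ denote mutual information under $w$. By~\eqref{eq:chain},
\begin{equation}\label{eq:sandwich}
\Var_w(v^a)\le S_a(w)\le I_w(h;X_a).
\end{equation}

The \emph{Fisher--Rao rule} with price $\lambda>0$ builds batch $i$ as follows. Start with $A=\emptyset$, and let $w^A$ be the posterior given $\F_{i-1}$ and the still unseen outcomes of $A$. As long as some test $a\notin A_{i-1}\cup A$ satisfies
\[
\E[S_a(w^A)\mid\F_{i-1}]>c_a/\lambda,
\]
add one such test to $A$. Then perform $A$. By construction,
\begin{equation}\label{eq:stop}
\E[S_a(w^i)\mid\F_{i-1}]\le c_a/\lambda\qquad\text{for all }a\notin A_i.
\end{equation}
We bound the cost by charging information to the prior entropy, as in~\cite{rvr}.

\begin{lemma}\label{lem:cost}
The expected total cost of the Fisher--Rao rule is at most $\lambda\log m$, for any number of batches.
\end{lemma}

\begin{proof}
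Reveal the outcomes one at a time, in the order in which the tests were added. The expected cost is at most $\lambda$ times the expected sum of the spreads, each evaluated just before its test is revealed. By~\eqref{eq:sandwich}, each spread is at most the expected decrease of the posterior entropy at that step. The entropy lies in $[0,\log m]$.
\end{proof}

From now on, fix a sequential policy of budget $B$, the \emph{benchmark}, with transcript $\omega$ and test set $O$. It runs on the same outcomes $X$ as the rule. We call a collection $Q=(Q_a)_a$ of outcome laws a \emph{model}, and identify hypothesis $g$ with the model $(P_{a,g})_a$. For an $\F_j$-measurable model $Q$, the symbols $\Pb_j^Q$ and $\E_j^Q$ refer to the law in which the outcomes of $A_j$ keep their observed values and the others are drawn independently from $Q$. Thus $\E[\,\cdot\mid\F_j,h]=\E_j^h$. Let
\[
D_j(Q,Q')=\min\Big\{1,\sum_{a\in O\setminus A_j}\dH^2(Q_a,Q'_a)\Big\}.
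\]
This is the variable $D$ of Lemma~\ref{lem:transfer} for $\Pb_j^Q$ and $\Pb_j^{Q'}$. It is non-increasing in $j$, and its square root satisfies the triangle inequality.

For a parameter $K>0$, used only in the analysis, put
\[
t=B/\lambda,\qquad\gamma=\sqrt{Kt},\qquad C_i=\{g: w^i_g\le Kw^{i-1}_g\}.
\]
When $\gamma$ is small, the hypotheses in $C_i$ look to the benchmark like a single model.

\begin{lemma}\label{lem:one}
If~\eqref{eq:stop} holds, there is an $\F_i$-measurable model $Q^i$ such that, for all $j\ge i$,
\[
\E\big[\one\{h\in C_i\}\,D_j(h,Q^i)\big]\lesssim\gamma.
\]
\end{lemma}

\begin{proof}
It suffices to treat $j=i$. Condition on $\F_{i-1}$ and write $w=w^{i-1}$. Let $H$ be the set of $g$ with $w_g>0$ and $\Pb(g\in C_i\mid h=g)\ge\gamma$. Then $\Pb(h\in C_i\setminus H)\le\gamma$.

Put $\nu_g=w^i_g\one\{g\in C_i\cap H\}$. For $g\in H$, we have $\E\nu_g\ge\gamma w_g$ and $\nu_g\le Kw_g$. So Lemma~\ref{lem:lev} applies with $K/\gamma$ in place of $K$. Together with~\eqref{eq:sandwich} and~\eqref{eq:stop}, it gives $\E\Lambda\le4K/\gamma$ and
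\[
\Var_\nu(v^a)\le\Lambda\,\E[\Var_{w^i}(v^a)]\le\Lambda c_a/\lambda\qquad\text{for all }a\notin A_i.
\]
By~\eqref{eq:pairs}, for each such $a$ we can choose $Q^i_a$ among the laws $P_{a,g'}$ so that $\sum_g\nu_g\dH^2(P_{a,g},Q^i_a)\le2\Lambda c_a/\lambda$. The remaining $Q_a^i$ are arbitrary. By Lemma~\ref{lem:transfer}(iii) and the budget constraint,
\[
\sum_g\nu_g\,\E_i^gD_i(g,Q^i)
\le30\sum_{a\notin A_i}\Pb_i^{Q^i}(a\in O)\,\frac{2\Lambda c_a}{\lambda}\le60\Lambda t.
\]
The quantity in the statement is therefore at most $\gamma+240Kt/\gamma=241\gamma$.
\end{proof}

\subsection{Sufficiency of Few Batches}

The posterior weight of $h$ cannot grow by a large factor in every batch, so $h$ will belong to some $C_i$. Without noise, all surviving hypotheses grow by the same factor, and the learner knows the index $i$. With noise, the final posterior may mix several of the sets $C_i$. We must show that the benchmark cannot tell these sets apart.

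\begin{lemma}\label{lem:two}
If~\eqref{eq:stop} holds for every batch, then, for $i<j$,
\[
\E\big[w^j(C_i)\,\one\{h\in C_j\}\,D_j(h,Q^i)\big]\lesssim\gamma.
\]
\end{lemma}

\begin{proof}
Write $Q=Q^i$. Draw $h'$ from $w^j$, independently of $(h,X)$ given $\F_j$, and let $Z=\one\{h\in C_i,\ h'\in C_j\}$. We first show that
\begin{equation}\label{eq:cross}
\E[Z\,D_j(h,h')]\lesssim\gamma.
\end{equation}
Write $w=w^{j-1}$, and let $J(g,g')=\E[w^j_gw^j_{g'}\mid\F_{j-1}]$ be the conditional law of $(h,h')$. We discard two events. The event $J(h,h')<\gamma w_hw_{h'}$ has probability at most $\gamma$. The event that $h\in C_i$ and $\Pb_{j-1}^h(\omega)>4\Pb_{j-1}^Q(\omega)$ has probability $\lesssim\gamma$, by Lemma~\ref{lem:transfer}(ii) and Lemma~\ref{lem:one} at time $j-1$.

Let $(g,g',\tau)$ be a value of $(h,h',\omega)$ outside these events, with $g\in C_i$. Since $w^j_{g'}\le Kw_{g'}$ whenever $g'\in C_j$,
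\[
\Pb(h=g,\,h'=g',\,\omega=\tau,\,Z=1\mid\F_{j-1})
\le w_g\,\Pb^g_{j-1}(\tau)\,Kw_{g'}
\le\frac{4K}{\gamma}\,\Pb^Q_{j-1}(\tau)\,J(g,g').
\]
For each fixed $\tau$, with test set $O$, equations \eqref{eq:pairs}--\eqref{eq:stop} give
\[
\sum_{g,g'}J(g,g')\,D_j(g,g')\le2\sum_{a\in O\setminus A_j}\E[\Var_{w^j}(v^a)\mid\F_{j-1}]\le2t.
\]
These values thus contribute at most $8Kt/\gamma=8\gamma$, which proves~\eqref{eq:cross}.

Now let $U=D_j(h',Q)$. Since $U\le2D_j(h,h')+2D_j(h,Q)$, inequality~\eqref{eq:cross} and Lemma~\ref{lem:one} yield $\E[Z\,\E_j^hU]\lesssim\gamma$. Given $(\F_j,h,h')$, two applications of Lemma~\ref{lem:transfer}(iii) give
\[
\E_j^{h'}U\le30\,\E_j^QU\le60\,\E_j^hU+840\,\E_j^hD_j(h,Q).
\]
Hence $\E[Z\,\E_j^{h'}D_j(h',Q)]\lesssim\gamma$, again by Lemma~\ref{lem:one}. Given $\F_j$, the variables $h$ and $h'$ are independent with law $w^j$, so this expectation equals the one in the statement.
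\end{proof}

We can now prove the main result, a Bayesian form of approximate sufficiency in the sense of Le Cam~\cite{lecam}.

\begin{proposition}\label{prop:main}
There is a universal constant $C$ with the following property. Let $m\ge2$, $r\ge1$, $B>0$ and $\eta\in(0,1)$, and run $r$ batches of the Fisher--Rao rule with
\[
\lambda=C\,r^6\eta^{-10}\,m^{1/r}B.
\]
The expected total cost is at most $\lambda\log m$. For every sequential policy of budget $B$, one can generate from the batch data a transcript $\hat\omega$ such that the laws of $(h,\hat\omega)$ and $(h,\omega)$ are within $\eta$ in total variation.

Consequently, for every loss $\ell(h,d)\in[0,1]$, the Bayes decision after the $r$ batches has risk at most $\eta$ above that of the best sequential policy of budget $B$. If $r\ge C\eta^{-2}\log m$, all of this holds with $\lambda=C\eta^{-4}B$.
\end{proposition}

\begin{proof}
The cost bound is Lemma~\ref{lem:cost}. We shall find an $\F_r$-measurable model $Q$ with
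\begin{equation}\label{eq:goal}
\E\,D_r(h,Q)\le\eta^2/14.
\end{equation}
We then generate $\hat\omega$ by running the benchmark under $\Pb_r^Q$. By Lemma~\ref{lem:transfer}(i) and Jensen's inequality, the total variation distance is at most $(14\,\E D_r(h,Q))^{1/2}\le\eta$. Applying the benchmark's decision rule to $\hat\omega$ proves the claim about risks.

Let $\beta\in(0,1)$ and $K=(m/\beta)^{1/r}$. If $h$ lies in no $C_j$, then $1\ge w_h^r>K^r\pi_h$, so $\pi_h<\beta/m$. This has probability at most $\beta$.

Call an index $i$ \emph{lasting} if $w^j(C_i)\ge\beta$ for all $i\le j\le r$. Conditioning on the first $j$ at which this fails shows that
\[
\Pb(h\in C_i,\ i\text{ is not lasting})\le\beta.
\]
Let $i^*$ be the smallest lasting index, or $1$ if there is none, and take $Q=Q^{i^*}$. Outside an event of probability $(r+1)\beta$, we have $h\in C_j$ for some lasting $j$. In that case $i^*\le j$ and $w^j(C_{i^*})\ge\beta$. Using $D_r\le D_j$ and Lemmas~\ref{lem:one} and~\ref{lem:two},
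\begin{align*}
\E D_r(h,Q)&\le(r+1)\beta+\sum_j\E\big[\one\{h\in C_j\}D_j(h,Q^j)\big]\\
&\qquad+\frac1\beta\sum_{i<j}\E\big[w^j(C_i)\one\{h\in C_j\}D_j(h,Q^i)\big]
\ \lesssim\ r\beta+\frac{r^2\gamma}{\beta}.
\end{align*}
Take $\beta=c\eta^2/r$, with $c$ a small constant. Then~\eqref{eq:goal} holds once $\gamma\le c^2\eta^4/r^3$. Since $\gamma^2=KB/\lambda$ and $K\le2m^{1/r}/(c\eta^2)$, the stated $\lambda$ suffices.

For the last claim, take $K=4$. The quantities $\E\KL(w^i\|w^{i-1})$ add up to at most $\log m$, so one of them is at most $(\log m)/r$. For that $i$, inequalities~\eqref{eq:chain} and~\eqref{eq:four} give $\Pb(h\notin C_i)\le4(\log m)/r$. Lemma~\ref{lem:one} then yields $\E D_r(h,Q^i)\lesssim\sqrt t+(\log m)/r$, which implies~\eqref{eq:goal}.
\end{proof}

The batches do not depend on the loss, so the same data serve for identifying $h$, for classification and for prediction. Moreover, the proof uses the spread only through~\eqref{eq:sandwich}, and remains valid with $S_a(w)$ replaced by $I_w(h;X_a)$. For unit costs, this shows that BatchBALD~\cite{kirsch} also satisfies Proposition~\ref{prop:main}, provided each batch is closed when the marginal information falls to $1/\lambda$.

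\subsection{Submodular Cover}

In some problems the tests must accomplish a task, and simulating them is not enough. Following~\cite{nkn,jnnr}, give each hypothesis $g$ a monotone submodular function $f_g$ on sets of test--outcome pairs, with values in $[0,1]$ and $f_g(\emptyset)=0$. A policy \emph{covers} if the pairs it has observed satisfy $f_h=1$. The \emph{granularity} is a number $\varepsilon\in(0,1]$ such that no $f_g$ takes a value in $(1-\varepsilon,1)$. If all the $f_g$ coincide, this is stochastic submodular cover under a mixture of $m$ product distributions.

Write $f(T\mid R)=f(T\cup R)-f(R)$. After observing the pairs $R$, with posterior $w$, let
\[
\rho_g=1-f_g(R),\qquad
G_a=\sum_gw_g\,\E_{x\sim P_{a,g}}\frac{f_g(\{(a,x)\}\mid R)}{\rho_g},
\]
with $0/0=0$. The \emph{covering rule} is the Fisher--Rao rule with the score $S_a+G_a$ in place of $S_a$. It satisfies~\eqref{eq:stop} for each of the two terms.

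Along any sequence of tests, the relative decreases of $\rho_h$ add up to at most $1+\log(1/\varepsilon)$. Indeed, a step from $\rho$ to $\rho'>0$ contributes at most $\log(\rho/\rho')$, and the step to zero contributes $1$. As in Lemma~\ref{lem:cost}, it follows that, from any history onwards,
\begin{equation}\label{eq:potential}
\text{the expected sum of the scores of the performed tests is at most }\log(em/\varepsilon).
\end{equation}

The next lemma plays for coverage the role that Lemma~\ref{lem:lev} plays for information. Its averaging argument is close to the one used for independent outcomes in~\cite{ggn}.

\begin{lemma}\label{lem:cs}
Let $f$ be monotone submodular with values in $[0,1]$, and let $(R,T)$ and $(R',T')$ be independent, identically distributed pairs of sets. Then
\[
\E f(T\mid R')\ge\tfrac14\big(\E f(T\mid R)\big)^2.
\]
\end{lemma}

\begin{proof}
Let $x=\E f(T\mid R)$ and $y=\E f(T\mid R')$, and assume $x>0$. For independent copies $(R_j,T_j)$, $0\le j\le k$, monotonicity and submodularity give
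\[
f(T_0\mid R_0)\le\sum_{j=1}^kf(T_j\mid R_0)+f(T_0\mid T_1\cup\dots\cup T_k).
\]
The expected gains from adding the $k+1$ sets $T_j$ in turn are non-increasing and add up to at most $1$. Hence $x\le ky+1/(k+1)$. Taking $k=\lfloor2/x\rfloor$ gives $x\le2y/x+x/2$.
\end{proof}

Let $\rho^i_g$ be the residual after batch $i$. We measure progress by
\[
V_i=\frac{\rho^i_h/w^i_h}{\rho^{i-1}_h/w^{i-1}_h},
\]
which is small if the batch either covers much of $f_h$ or raises the weight of $h$. Let $E$ be the event that the benchmark covers.

\begin{lemma}\label{lem:progress}
Under the covering rule, $\Pb(E,\ V_i>1/K)\lesssim\sqrt{Kt}$ for every $K>0$.
\end{lemma}

\begin{proof}
If $V_i>1/K$, then $h\in C_i$. Let $Q=Q^i$, and let $W$ be the event of Lemma~\ref{lem:transfer} for $\Pb_i^h$ and $\Pb_i^Q$. By Lemmas~\ref{lem:transfer}(ii) and~\ref{lem:one}, $\Pb(h\in C_i,\,W)\lesssim\gamma$. It remains to bound the probability of $\Gamma=E\cap\{V_i>1/K\}\cap W^c$.

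Condition on $\F_{i-1}$. Let $R$ be the set of pairs observed in batch $i$, and $T$ the set of pairs of $\omega$ whose tests are outside $A_i$. For $a\notin A_i$, put $y_a=\E[\Pb_i^Q(a\in O)]$. Then $\sum_ay_ac_a\le B$, so the stopping condition gives
\begin{equation}\label{eq:upper}
\sum_{a\notin A_i}y_a\,\E G_a\le t,
\end{equation}
where $G_a$ is evaluated after batch $i$.

Fix $g$ with $w_g^{i-1}\rho_g^{i-1}>0$, write $\E_g$ for expectation given $h=g$, and let $q_g=\E_g\one_\Gamma$. Let $f$ be the gain in $f_g$ over the pairs of the first $i-1$ batches, divided by $\rho_g^{i-1}$. Put
\[
\rho(R)=1-f(R),\qquad \kappa(R)=\frac{w^i_g}{w^{i-1}_g},\qquad
u_a(R)=\E_{x\sim P_{a,g}}f(\{(a,x)\}\mid R).
\]
By Bayes' rule, $\kappa$ is the density of the law of $R$ given $h=g$ with respect to its marginal law. Thus $y_a\ge\E_g[\kappa(R)^{-1}\Pb_i^Q(a\in O)]$. For any fixed set $R'$, submodularity and Lemma~\ref{lem:transfer}(iv) give
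\[
\E_i^g[\one_{W^c}f(T\mid R')]\le4\sum_{a\notin A_i}\Pb_i^Q(a\in O)\,u_a(R').
\]
On $\Gamma$ we have $\kappa(R)<K\rho(R)$. Therefore, if $(R',T',\Gamma')$ is an independent copy of $(R,T,\Gamma)$ given $h=g$,
\[
\sum_{a\notin A_i}y_a\,\E_g\frac{u_a(R')}{\rho(R')}
\ge\frac1{4K}\,\E_g\Big[\frac{\one_\Gamma}{\rho(R)}\,\frac{\one_{\Gamma'}}{\rho(R')}\,f(T\mid R')\Big]
\ge\frac{q_g^2}{16K}.
\]
For the last step, when $q_g>0$, apply Lemma~\ref{lem:cs} to the law reweighted by $\one_\Gamma/\rho(R)$. The normalising constant cancels, and $f(T\mid R)=\rho(R)$ on $\Gamma$ because the benchmark covers.

Averaging over $g\sim w^{i-1}$ turns the left-hand side into that of~\eqref{eq:upper}; hypotheses with $\rho^{i-1}_g=0$ contribute nothing to either side. Jensen's inequality now gives $\Pb(\Gamma)\le4\sqrt{Kt}$.
\end{proof}

\begin{proposition}\label{prop:cover}
There is a universal constant $C$ with the following property. Let $r\ge1$, $B>0$ and $\eta\in(0,1)$, and run $r$ batches of the covering rule with
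\[
\lambda=C\eta^{-4}(m/\varepsilon)^{1/r}B.
\]
The expected total cost is at most $\lambda\log(em/\varepsilon)$. If some sequential policy of budget $B$ covers with probability $p$, then the rule covers with probability at least $p-\eta$.
\end{proposition}

\begin{proof}
The cost bound follows from~\eqref{eq:potential}. Lemma~\ref{lem:progress} says that $\Pb(E,\,V_i>x)\lesssim\sqrt{t/x}$ for all $x>0$. Integrating gives $\E[\one_EV_i^{1/3}]\lesssim t^{1/3}$.

Let $K=(2m/(\varepsilon\eta))^{1/r}$. With probability at least $1-\eta/2$, we have $\pi_h\ge\eta/(2m)$. If, in addition, the rule does not cover, then
\[
\prod_{i=1}^rV_i=\frac{\rho_h^r\,\pi_h}{w_h^r}\ge\frac{\varepsilon\eta}{2m}=K^{-r}.
\]
The inequality of arithmetic and geometric means then gives $r^{-1}\sum_iV_i^{1/3}\ge K^{-1/3}$. By Markov's inequality, this occurs together with $E$ with probability $\lesssim(Kt)^{1/3}$. As $K\le(2/\eta)(m/\varepsilon)^{1/r}$, this probability is at most $\eta/2$ for large $C$.
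\end{proof}

If the number of rounds is unrestricted, no failure probability is needed. Assume that performing all tests covers almost surely, and that the process halts as soon as it covers. Minimising the expected cost is then the problem of adaptive submodular ranking with noise~\cite{jnnr}. The proof below compares the tails of the costs, in the spirit of~\cite{nkn}.

\begin{proposition}\label{prop:seq}
Consider the policy that always performs a test maximising $(S_a+G_a)/c_a$, where the posterior is also conditioned on not having covered. Its expected cost is at most $224\log(em/\varepsilon)$ times the optimum.
\end{proposition}

\begin{proof}
Let $T^*$ be the cost at which an optimal policy covers. At a step $s$ where our policy has not covered, let $B_s$ be the least $x$ such that $T^*>x$ has conditional probability at most $1/2$. The optimal policy, truncated to budget $B_s$, covers with conditional probability at least $1/2$.

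Freeze the observed outcomes, and let $y_a$ be the probability that the truncated policy performs the unused test $a$ under the model $(\bar P_a)_a$. When it covers, the relative gains of its unused tests add up to at least $1$, by submodularity. Applying items (ii) and (iv) of Lemma~\ref{lem:transfer} to each hypothesis and averaging, we get
\[
\tfrac12\le\sum_ay_a(56S_a+4G_a)\le56B_s\max_a\frac{S_a+G_a}{c_a}.
\]
So the test chosen at step $s$ costs at most $112B_s$ times its score.

Write $B_s=\int_0^\infty\one\{B_s>x\}\,dx$. By Doob's maximal inequality, some step has $B_s>x$ with probability at most $2\Pb(T^*>x)$. Applying~\eqref{eq:potential} from the first such step, the expected cost is at most $224\log(em/\varepsilon)\int_0^\infty\Pb(T^*>x)\,dx$.
\end{proof}

This is the order known for noiseless outcomes~\cite{nkn}. Table~\ref{tab:compare} places the three results next to earlier ones. The guarantees in~\cite{aak,ggn} are stated for the expected cost of rounds that may be interrupted. Our batches are paid in full and allow the additive error $\eta$.

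\begin{table}[ht]
\centering\small
\caption{Cost relative to a sequential policy, for fixed $\eta$. The notation $\tilde O$ hides logarithms and powers of $r$.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
Result & Task & Outcomes & Rounds & Factor\\ \hline\hline
\cite{aak,ggn} & cover & independent & $r$ & $\tilde O(\varepsilon^{-1/r})$\\
\cite{ggn} & cover & noiseless & $r$ & $\tilde O(m^{1/r})$\\
\cite{chk} & classification & flipping rate $\xi$ & sequential & $\tilde O((1-2\xi)^{-2})$\\
\cite{gjl} & identification & repeatable, $s$-separated & sequential & $\tilde O(1/s)$\\
\cite{jnnr} & cover & $z$ noisy entries per test & sequential & $O(z+\log(m/\varepsilon))$\\ \hline
Prop.~\ref{prop:main} & any bounded loss & arbitrary noise & $r$ & $O(r^6m^{1/r}\log m)$\\
Prop.~\ref{prop:main} & any bounded loss & arbitrary noise & $O(\log m)$ & $O(\log m)$\\
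Prop.~\ref{prop:cover} & cover & arbitrary noise & $r$ & $O((m/\varepsilon)^{1/r}\log(m/\varepsilon))$\\
Prop.~\ref{prop:seq} & cover & arbitrary noise & sequential & $O(\log(m/\varepsilon))$\\ \hline
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lower}

Lower bounds in $\varepsilon$ alone and in $m$ alone appear in~\cite{aak} and~\cite{ggn}, respectively. A pointer-chasing construction of the same kind shows that, under noise, the two parameters multiply.

\begin{proposition}\label{prop:lower}
Let $k\ge2$ and $r\ge1$, and consider unit costs.
\begin{enumerate}[(i)]
\item There is a binary classification problem with $m=2k^r$ that a sequential policy of budget $r+1$ solves without error, while every $r$-batch policy of expected cost at most $k/64$ errs with probability at least $1/4$.
\item For each integer $0\le b\le r$, there is a covering problem with $m=k^b$ and $\varepsilon=k^{b-r}$ in which a sequential policy of budget $r+1$ always covers, while every $r$-batch policy of expected cost at most $k/64$ covers with probability at most $1/4$.
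\end{enumerate}
\end{proposition}

\begin{proof}
The tests are the nodes of a complete $k$-ary tree of depth $r$. Draw a uniform root-to-leaf path $u_0,\dots,u_r$. For $d<r$, the test $u_d$ returns $u_{d+1}$.

In (i), the hypothesis consists of the path and a uniform bit, which is the label. The test $u_r$ returns the bit, and tests off the path return a blank.

In (ii), the hypothesis is $u_b$. Leaves return a blank, and so do off-path nodes of depth less than $b$. Every other off-path node $u$ returns a uniform child $\zeta_u$, where the $\zeta_u$ are drawn independently of each other and of the path. Given $u_b$, the outcomes at depths $b,\dots,r-1$ are independent uniform children, so this is an instance of our model. At those depths, the pair $(u,u')$ marks the leaves below $u$ that are not in the subtree of $u'$. Testing a leaf marks it. Let $f_g$ be the marked fraction of the leaves in the subtree of $g$. The leaf $u_r$ can be marked only by its own test.

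In both cases, following the path succeeds with $r+1$ tests. Take an $r$-batch policy of expected cost at most $k/64$, and abort it before it exceeds $k/8$ tests. This changes its behaviour with probability at most $1/8$. Consider a fictitious run of the aborted policy in which, during batch $i$, the nodes $u_0,\dots,u_{i-1}$ answer correctly and all other nodes answer as if they were off the path.

Given $u_0,\dots,u_{i-1}$, the $i$-th fictitious batch is independent of the child $u_i$. It therefore meets the subtree of $u_i$ with probability at most its expected size divided by $k$. Summing over $i$, with probability at least $7/8$ no batch does so. In that case the real aborted run equals the fictitious one, and $u_r$ is never tested. This proves (ii). Since the fictitious run is independent of the bit, it also proves (i).
\end{proof}

Thus, for fixed $r$ and $\eta<1/4$, Propositions~\ref{prop:main} and~\ref{prop:cover} are optimal up to one logarithmic factor, even among policies with unlimited computation.

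\section{Conclusion and Perspectives}\label{sec:concl}

We have used the Fisher--Rao loss to select batches of noisy tests. For a fixed number $r$ of batches and a fixed additive error, the worst-case price of batching is $m^{1/r}$ for decision problems and $(m/\varepsilon)^{1/r}$ for submodular cover, up to a logarithm. The upper bounds hold for every prior, every choice of costs and every conditionally independent noise model.

We have not optimised the constants, the powers of $1/\eta$ or the factor $r^6$. In particular, the bounds say little when the target error is exponentially small, and the right dependence on $\eta$ remains open. The criterion also requires the noise laws to be known. It would be useful to extend it to laws known only to lie in given Fisher--Rao balls.

\begin{appendices}
\section{Polynomial-Time Implementation}\label{ap:impl}

The score at a given history is computable in polynomial time, with value oracles for the $f_g$. This covers Proposition~\ref{prop:seq}. The batch rules also need the average of the score over the unseen outcomes of the current batch, which we estimate by sampling.

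Start the first batch with all tests of cost at most $\lambda/N$, for a total of at most $\lambda$. Every other test has threshold $c_a/\lambda>1/N$. To estimate its expected score, draw a hypothesis from $w^{i-1}$, draw the outcomes of the current batch, evaluate the score, and average over $n$ repetitions. Add the test if the average is at least $3c_a/(4\lambda)$.

Call a decision wrong if it adds a test with expected score below $c_a/(2\lambda)$, or rejects one with expected score above $c_a/\lambda$. Since the Fisher--Rao loss is bounded, all scores lie in $[0,4]$. By the multiplicative Chernoff bound, a decision is wrong with probability $e^{-\Omega(n/N)}$. There are at most $N(N+r)$ decisions. Hence $n=O(N\log(2N(N+r)/\eta))$ ensures that, with probability at least $1-\eta$, none is wrong.

Consider the ideal version of this algorithm, in which wrong decisions are reversed. For each value of its random seed, it is a deterministic rule satisfying the stopping condition~\eqref{eq:stop} for its score. This is all that the accuracy claims of Propositions~\ref{prop:main} and~\ref{prop:cover} use. Its expected cost is at most $\lambda(1+2L)$, where $L=\log m$ or $L=\log(em/\varepsilon)$, respectively.

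Finally, abort the actual algorithm before its cost exceeds $\lambda(1+2L)/\eta$. It then agrees with the ideal version with probability at least $1-2\eta$. We obtain a randomised polynomial-time policy whose cost is always $O(\lambda L/\eta)$, and which satisfies the accuracy claims with $3\eta$ in place of $\eta$.
\end{appendices}

\end{document}
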